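# Feature Selection in Arbitrary Domains Reduces to Parity Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms that provably find a Markov boundary of $k$ out of $n$ features in arbitrary domains take time $n^{\Omega(k)}$, and the usual explanation is that the target may be a noisy parity. In this paper we prove a converse. Suppose that a test usually stays silent on fair coins, and usually raises an alarm whenever some short parity is biased. We show that polynomially many calls to this test recover an exact Markov boundary in any finite domain. The boundary recovered is the one that backward elimination would find with a perfect independence oracle, and the degree of the polynomial does not depend on its size. The distribution of the features is unknown, and need not be positive, faithful or efficiently describable. We also treat tests that are guaranteed only on the standard noisy parity problem. These suffice, with polynomially many mistakes in total, for any sequence of targets over the same features. It follows that, for circuits and up to polynomial overhead, no feature distribution is harder than the uniform one.

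## 1 Introduction and Motivation

An ideal feature selector returns a Markov boundary, a minimal set of features that carries all the available information about a target variable [2]. Margaritis [1] asked for selectors that are provably correct under every probability distribution, and gave the algorithm $\mathrm{GS}^{(m)}$. With an exact independence oracle and a large enough margin $m$, it returns a boundary in any domain. The price is a search through all sets of up to $m$ features. The example that motivates this search is a noisy parity hidden among independent distractors, where no proper part of the boundary reveals anything about the target.

This example shows that feature selection is at least as hard as parity. It does not tell us whether parity is the whole difficulty. Features may be strongly or deterministically related, and their joint distribution may be impossible to learn. Would a fast method for parity among fair coins be of any use in such a domain? Feldman et al. [3] showed that it would when the features are themselves fair coins, by an argument that relies on the Fourier analysis of the uniform distribution.

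We give a reduction that applies to every finite domain. Each such domain has a *leading* Markov boundary, which is the only boundary whenever the boundary is unique. Our bounds depend on the distribution only through the size of this boundary and the strength of its weakest member. We prove two results.

- A *robust* parity test, which must notice a biased short parity in any distribution but need stay silent only on fair coins, gives a selector for all domains with polynomial overhead (Theorem 2).
- An ordinary parity test gives the same for any sequence of targets over a common feature distribution, apart from polynomially many mistakes after which the selector is told the answer (Theorem 3). This yields an equivalence between the two problems for circuits (Corollary 5).

The main idea is to combine several examples into one vector of signs, in such a way that the entire boundary becomes a single biased parity. The construction uses a model that guesses each feature from earlier ones, and the parity survives *however wrong the model is*. We can therefore train the model for one purpose only, which is to make the vector look like fair coins to the test.

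We discuss earlier work in Section 2 and give definitions in Section 3. Section 4 presents the encoding, Section 5 the algorithms, and Section 6 their consequences. The remaining proofs are in the appendices.

## 2 Related Work

Koller and Sahami [2] cast feature selection as Markov blanket discovery. The grow-shrink algorithm [4] and its relatives add one feature at a time, and are correct under the Composition axiom [5]. Margaritis [1] removed that axiom by searching over sets, and Lee et al. [6] use a similar search under a higher-order form of faithfulness. Backward elimination needs no assumption [7], but its tests condition on almost all features and in general need exponentially many examples. We consider finite alphabets, since for unrestricted continuous variables even pointwise consistent testing is impossible [8].

In learning theory the noise-free problem is known as learning juntas [9]. Valiant [10] solves noisy $k$-parity in time about $n^{0.8k}$. The closest work to ours is that of Feldman et al. [3], who reduce juntas under the uniform distribution to noisy parity. Beretta [11] does the same for junta distributions. Results beyond product distributions have relied on structure in the features: a smoothed Markov random field [12], a mass function given by a shallow decision tree [13], or an invertible sampler [14]. Vardi [15] derives hardness of distribution-free junta learning from lattice assumptions.

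Robust tests are a form of testing bounded independence [16, 17], and also of refutation. Vadhan [18] and Kothari and Livni [19] obtain learners from refutation algorithms that work under the learner's own feature distribution. Hirahara and Nanashima [20] obtain learners for samplable distributions when all of NP is easy on average. We use one specific problem, under the uniform distribution only.

Several of our tools are borrowed. Masking by a random subgroup is from [3], and the passage from a distinguisher to a next-bit predictor is due to Yao [21]. The potential argument for training a predictor is that of the regularity lemma [22] and of multicalibration [23]. We decode with the Goldreich–Levin algorithm [24, 25]. Judging a feature by replacing it with a guess goes back to permutation importance [26] and conditional randomization [27]. Our contribution is the encoding of Section 4 and the reduction built on it.

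## 3 Notation and Preliminaries

A *domain* is a joint distribution of a target $X$ and features $Y_1,\dots,Y_n$, all with values in a set $Q$ of size $q\ge2$. Algorithms see independent examples from the domain. We denote subsets of $[n]=\{1,\dots,n\}$ by bold letters, and write $Y_{\mathbf S}$ and $Y_{<j}$ for the corresponding tuples of features.

**Definition 1.** *A set $\mathbf S$ is a **Markov blanket** if $(X\perp\!\!\!\perp Y_{[n]-\mathbf S}\mid Y_{\mathbf S})$. It is a **Markov boundary** if, in addition, no proper subset of it is a blanket.*

Let $e_x\in\mathbb R^Q$ be the unit vector of the value $x$. The *risk* of $\mathbf S$ is

$$\rho(\mathbf S)=\min_g\ \mathbb E\,\|e_X-g(Y_{\mathbf S})\|^2,$$

where $g$ takes values in the probability simplex. The minimum is attained by the conditional distribution of $X$. Hence $\rho(\mathbf S)\ge\rho([n])$, with equality exactly for blankets.

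A domain may have many boundaries, so we single one out. Define the *rank* of $\mathbf S$ as $\sum_{j\in\mathbf S}2^j$.

**Definition 2.** *The **leading boundary** $\mathbf B$ is the blanket of smallest rank. For $j\in\mathbf B$ let $\mathbf B_j=[j-1]\cup(\mathbf B-\{j\})$. For $k\ge1$ and $0<\gamma\le1$, the domain is a **$(k,\gamma)$-domain** if $|\mathbf B|\le k$ and*

$$\rho(\mathbf B_j)\ge\rho(\mathbf B)+\gamma\qquad\text{for all } j\in\mathbf B. \tag{1}$$

Proper subsets have smaller rank, so $\mathbf B$ is a Markov boundary. It is the result of backward elimination in the order $n,\dots,1$. Each $\mathbf B_j$ also has smaller rank than $\mathbf B$, and so is not a blanket. Therefore *every* domain is a $(k,\gamma)$-domain for any $k\ge\max(1,|\mathbf B|)$ and some $\gamma>0$. Throughout the reduction we set

$$\theta=\big(\gamma/q^{k+1}\big)^k .$$

We now define the parity problem. Let $G=\{\pm1\}^{n+1}$, with coordinates $0,\dots,n$, be the group under coordinatewise multiplication. For $\mathbf A\subseteq[n]$ let

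$$\chi_{\mathbf A}(w)=w_0\prod_{j\in\mathbf A}w_j,\qquad H_{\mathbf A}=\{w\in G:\chi_{\mathbf A}(w)=1\}.$$

For nonempty $\mathbf A$, the *noisy parity* on $\mathbf A$ with bias $\beta$ has mass function $(1+\beta\chi_{\mathbf A}(w))/|G|$. Under it $w_1,\dots,w_n$ are fair coins, and $w_0$ is their product over $\mathbf A$, flipped with probability $(1-\beta)/2$.

**Definition 3.** *A **$(k,\theta)$-parity test** is a randomized algorithm $\mathcal T$ that reads $N$ independent vectors from a distribution on $G$ and outputs 1 (an alarm) or 0, such that:*

1. *on the uniform distribution, the alarm probability is at most $1/3$;*
2. *on every noisy parity with $1\le|\mathbf A|\le k$ and $|\beta|\ge\theta$, it is at least $2/3$.*

*The test is **robust** if the second guarantee holds for every distribution with $|\mathbb E\chi_{\mathbf A}|\ge\theta$ for some such $\mathbf A$.*

We write $T$ for the running time of $\mathcal T$. A robust test need not identify $\mathbf A$, and may raise an alarm on any nonuniform distribution at all. Exhaustive search gives one with $N=O(k\theta^{-2}\log n)$. More generally, take any algorithm that always decides correctly whether a sample contains a biased short parity, and that is fast on average over fair coins. Treating a timeout as an alarm turns it into a fast robust test.

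## 4 The Parity Encoding Theorem

An *imputer* $M=(m_1,\dots,m_n)$ assigns a probability vector $m_j(\cdot\mid y_{<j})$ on $Q$ to each $j$ and each $y_{<j}$. A *probe* is a triple $(j,a,h)$ with $a\in Q$ and $h:Q^{j-1}\to\{-1,0,1\}$. Its *gain* is

$$\mathbb E\Big[\big(\mathbf 1[Y_j=a]-m_j(a\mid Y_{<j})\big)\,h(Y_{<j})\Big].$$

A probe of positive gain exposes an error of the imputer.

A *design* $D$ consists of a number of slots $r\in[k]$, a slot $c_j\in[r]$ for each feature, and a value $a_{i,s}\in Q$ for each $0\le i\le n$ and $s\in[r]$. In a *random design*, $r$ is uniform and the other entries are then uniform and independent.

**Definition 4.** *Given $M$ and $D$, draw $r$ independent examples $(X^s,Y^s)$ and let*

$$\mu_0=\prod_{s=1}^r\mathbf 1[X^s=a_{0,s}],$$

$$\mu_j=\Big(\mathbf 1[Y_j^{c_j}=a_{j,c_j}]-m_j(a_{j,c_j}\mid Y^{c_j}_{<j})\Big)\prod_{s\ne c_j}\mathbf 1[Y_j^s=a_{j,s}]. \tag{2}$$

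*The **encoding** $W\in G$ has $W_i=+1$ exactly when an independent uniform threshold in $[-1,1]$ falls below $\mu_i$.*

Given the examples, the $W_i$ are independent signs with means $\mu_i$.

**Theorem 1 (Parity Encoding Theorem).** *Let $M$ be any imputer.*

*(a) In a $(k,\gamma)$-domain with $\mathbf B\ne\varnothing$, a random design satisfies $|\mathbb E\chi_{\mathbf B}(W)|\ge\theta$ with probability at least $\theta^2$. We call such a design good for $M$.*

*(b) In any domain, for every design, every $j$ and every $t:\{\pm1\}^{j-1}\to\{-1,0,1\}$, one can draw a random probe $(j,a,h)$ whose expected gain is*

$$\mathbb E\big[W_j\,t(W_1,\dots,W_{j-1})\big].$$

*The draw uses $r-1$ examples. The value $h(y_{<j})$ is computed from $y_{<j}$ and the outputs of $m_1,\dots,m_{j-1}$ on that same input, with one evaluation of $t$.*

The proof is in Appendix A. By part (b), an exact imputer would make $W_1,\dots,W_n$ fair coins. We cannot hope to learn such an imputer, but any departure from fair coins that we can *detect* tells us how to improve the one we have. By part (a), no improvement can erase the boundary.

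Intuitively, the slots keep the imputer's errors apart. If all members of $\mathbf B$ were centered within one example, their errors could interact and cancel the signal. When each is centered in its own example, the bias is a product with one factor per member, and Eq. (1) bounds each factor separately.

## 5 A Family of Algorithms Based on Parity Tests

Every parity test $\mathcal T$ gives an algorithm, which we call PGS (parity grow-shrink). It uses the parameters

$$\varepsilon=\frac1{96Nn},\qquad R=\frac n{\varepsilon^2},\qquad d=\lceil 2\log_2(96N)\rceil,\qquad K=\Big\lceil\theta^{-2}\ln\frac{2(R+1)}\delta\Big\rceil,$$

where $\delta$ is the permitted probability of failure.

The coordinate $W_0$ may depend on the others in many ways besides the parity on $\mathbf B$. To hide these from the test we use masks. For $V=(v_1,\dots,v_d)\in G^d$ and $\sigma\in\{0,1\}^d$, let $v^\sigma=\prod_l v_l^{\sigma_l}$. Let $\omega$ consist of independent encodings $W^1,\dots,W^N$, uniform strings $\sigma^1,\dots,\sigma^N$, and the coins of $\mathcal T$. Define

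$$F_\omega(V)=\mathcal T\big(W^1v^{\sigma^1},\dots,W^Nv^{\sigma^N}\big).$$

For a subgroup $H$, either $G$ or some $H_{\mathbf A}$, define

$$\mathrm{real}(H)=\mathbb E\,F_\omega(V),\qquad \mathrm{ideal}(H)=\mathbb E\,\mathcal T(W^1u^1,\dots,W^Nu^N),$$

where all the $v_l$ and $u^i$ are independent and uniform in $H$. Both quantities depend on $M$ and $D$.

The algorithm has two subroutines, specified in Appendix B.

- REPAIR$(M,D,H)$ looks for a probe of gain at least $\varepsilon$ and uses it to update $M$. With high probability it finds one whenever $|\mathrm{real}(H)-\mathrm{ideal}(H)|\ge1/12$.
- DECODE$(M,D)$ returns a list of sets of size at most $k$. With high probability the list contains any given such set $\mathbf A$ with $\mathrm{real}(H_{\mathbf A})-\mathrm{real}(G)\ge1/6$.

**Algorithm 1** The PGS algorithm. It gives up if $M$ is updated more than $R$ times.

```
 1: M ← the imputer that always outputs the uniform distribution
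 2: /* Training phase. */
 3: 𝒟 ← K independent random designs
 4: for all D ∈ 𝒟 do
 5:     if REPAIR(M, D, G) updates M then
 6:         goto line 3
 7: /* Growing phase. */
 8: ℒ ← {∅} ∪ (union of DECODE(M, D) over D ∈ 𝒟)
 9: /* Shrinking phase. */
10: estimate ρ(S) for every S ∈ ℒ, with error below γ/4
11: delete every S whose estimate exceeds the smallest by more than γ/2
12: return the remaining set of smallest rank
```

**Theorem 2.** *Let $\mathcal T$ be a robust $(k,\theta)$-parity test. In every $(k,\gamma)$-domain, PGS returns exactly the leading Markov boundary with probability at least $1-\delta$. It uses at most $P$ examples and time $T\cdot P$, where $P$ is a fixed polynomial in $n$, $N$, $1/\theta$ and $\log(1/\delta)$.*

Informally, once training ends the test usually stays silent under random masks. Masks in $H_{\mathbf B}$ preserve the biased parity, so under those it must raise an alarm. This difference identifies $\mathbf B$. No step estimates a table on more than $k+1$ variables.

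**A Version for Ordinary Parity Tests**

A test that is not robust may miss the parity, because the encoded vectors are not exactly a noisy parity. Such a failure also exposes an error of the imputer, but to locate it we need to know $\mathbf B$. Since the imputer describes only the features, a repair made for one target serves all later ones.

We therefore consider a sequence of domains with a common feature distribution. Each target may be chosen by an adversary who has seen the earlier answers. After a wrong answer the algorithm is told the leading boundary.

**Algorithm 2** PGS for a sequence of targets. The limit of $R$ updates applies to the whole run.

```
1: M ← the imputer that always outputs the uniform distribution
2: for targets i = 1, 2, ... do
3:     answer by lines 2–12 of Algorithm 1, with δ/(2i²) in place of δ
4:     if the answer is wrong then
5:         receive B
6:         call REPAIR(M, D, H_B) for D ∈ 𝒟, stopping at the first update
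```

**Theorem 3.** *Let $\mathcal T$ be any $(k,\theta)$-parity test. On every sequence of $(k,\gamma)$-domains with a common feature distribution, with probability at least $1-\delta$, Algorithm 2 gives at most $R\le10^4n^3N^2$ wrong answers in total. The $i$-th target takes time $T\cdot\mathrm{poly}(n,N,1/\theta,\log(i/\delta))$.*

## 6 Consequences

In this section $C$ is an absolute constant, $e(k)\ge1$, and the $O(\cdot)$ notation hides factors that do not depend on $n$. A *selector* must return the leading boundary with probability at least $0.9$. The first corollary is immediate from Theorem 2, since we may take $N\le T$.

**Corollary 4.** *Suppose that for all $k,\theta$ there are robust parity tests with running time $O(n^{e(k)})$. Then for all $k,q,\gamma$ one selector works in every $(k,\gamma)$-domain in time $O(n^{Ce(k)})$. If the tests read $O(n)$ vectors, the time is $O(n^{e(k)+C})$.*

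For example, suppose that $X$ is a function of at most $k$ features, and that each feature takes each value with probability at least $\alpha$ given all the others. Then $\mathbf B$ is the set of relevant features. For $j\in\mathbf B$, some assignment to $\mathbf B-\{j\}$ leaves $X$ nonconstant in $Y_j$. This assignment has probability at least $\alpha^{k-1}$, and on it the conditional risk given $Y_{\mathbf B_j}$ is at least $\alpha$. So $\gamma=\alpha^k$ works, and the corollary covers junta learning under all these distributions.

**Corollary 5.** *Suppose that for all $k,\theta$ there are ordinary parity tests given by randomized circuits of size $O(n^{e(k)})$. Then for all $k,q,\gamma$, every feature distribution has a selector circuit of size $O(n^{Ce(k)})$ that works in all $(k,\gamma)$-domains with those features. The size is $O(n^{e(k)+C})$ if the tests read $O(n)$ vectors. Conversely, selectors of size $O(n^{e(k)})$ for uniform binary features give parity tests of size $O(n^{e(k)+C})$.*

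*Proof.* Fix the feature distribution and start from the initial imputer. While some $(k,\gamma)$-domain with these features, some design and some $H\in\{G,H_{\mathbf B}\}$ have $|\mathrm{real}(H)-\mathrm{ideal}(H)|\ge1/12$, apply a probe of gain at least $\varepsilon$ from Lemma 7. By Lemma 8 this stops within $R$ updates. Build the resulting imputer into the circuit and run Algorithm 1 without lines 1 and 4–6. By Observation 1, every good design has $\mathrm{real}(H_{\mathbf B})-\mathrm{real}(G)\ge1/6$. Theorem 1(a) and Lemmas 9 and 10 now give correctness. The circuit consists of $\mathrm{poly}(n,N,1/\theta)$ gates and copies of $\mathcal T$.

Conversely, a noisy parity with $|\beta|\ge\theta$ is a $(k,\theta^2/2)$-domain with boundary $\mathbf A$. Run the selector, estimate the bias of the parity it returns on $O(\theta^{-2})$ fresh vectors, and raise an alarm if the estimate has magnitude at least $\theta/2$. $\square$

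Thus, for circuits, an exponent $o(k)$ is achievable under every feature distribution if and only if it is achievable for noisy parity. The same holds for an exponent independent of $k$.

## 7 Conclusion

We reduced exact Markov boundary discovery in arbitrary finite domains to detecting a short parity against a background of fair coins. The reduction never learns the feature distribution. It corrects only those errors in its model that the parity test can see.

The results are reductions, and they have three limits. First, when there are several boundaries we find the leading one, which can be much larger than the smallest. In particular, we make no claim about the planted sets in the highly redundant domains of [15]. Second, $1/\theta$ grows like $q^{k^2}\gamma^{-k}$, so for fixed $q$ the overhead can be $n^{o(k)}$ only when $k=o(\log n)$ and $\gamma=n^{-o(1)}$. Third, with a test that is not robust we need either feedback or a circuit tailored to the feature distribution. Whether this can be avoided remains open.

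## Appendix A: Proof of the Parity Encoding Theorem

*Proof.* **(a)** Let $r=|\mathbf B|$ and fix $j\in\mathbf B$. Let $f(y_{\mathbf B})$ be the conditional distribution of $X$ given $Y_{\mathbf B}=y_{\mathbf B}$, taken to be any probability vector when $y_{\mathbf B}$ has probability zero. Put

$$L(x,y_{\mathbf B})=\|e_x-f(y_{\mathbf B})\|^2\in[0,2].$$

Obtain $\tilde Y_{\mathbf B}$ from $Y_{\mathbf B}$ by replacing $Y_j$ with a draw from $m_j(\cdot\mid Y_{<j})$. Let $p$ and $\tilde p$ be the mass functions of $(X,Y_{\mathbf B})$ and $(X,\tilde Y_{\mathbf B})$.

The prediction $f(\tilde Y_{\mathbf B})$ uses only $Y_{\mathbf B_j}$ and independent coins, so its expected loss is at least $\rho(\mathbf B_j)$. The expected loss of $f(Y_{\mathbf B})$ is $\rho(\mathbf B)$. By Eq. (1), and because $p$ and $\tilde p$ both sum to 1,

$$\gamma\le\sum(\tilde p-p)\,L=\sum(\tilde p-p)(L-1)\le\sum|\tilde p-p|.$$

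The sums have $q^{r+1}$ terms. Hence there is a cell $(x^j,y^j_{\mathbf B})$ at which $\Delta_j=p-\tilde p$ satisfies $|\Delta_j|\ge\gamma/q^{r+1}$. Explicitly,

$$\Delta_j=\mathbb E\Big[\mathbf 1[X=x^j]\,\big(\mathbf 1[Y_j=y^j_j]-m_j(y^j_j\mid Y_{<j})\big)\prod_{i\in\mathbf B-\{j\}}\mathbf 1[Y_i=y^j_i]\Big]. \tag{3}$$

Write $\mathbf B=\{j_1,\dots,j_r\}$. Consider a design with $r$ slots such that, for each $s$,

$$c_{j_s}=s,\qquad a_{0,s}=x^{j_s},\qquad a_{i,s}=y_i^{j_s}\ \text{ for all } i\in\mathbf B.$$

Conditioning on the examples gives $\mathbb E\chi_{\mathbf B}(W)=\mathbb E[\mu_0\prod_{j\in\mathbf B}\mu_j]$. The factors that involve example $s$ form exactly the integrand of Eq. (3) for $j=j_s$. The examples are independent, so

$$|\mathbb E\chi_{\mathbf B}(W)|=\prod_{s=1}^r|\Delta_{j_s}|\ge(\gamma/q^{r+1})^r\ge\theta.$$

A random design has this form with probability $k^{-1}r^{-r}q^{-r(r+1)}\ge k^{-(k+1)}q^{-k(k+1)}$. This is at least $\theta^2$, because $k\le q^k$ and $\gamma\le1$.

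**(b)** Draw and fix the examples in all slots other than $c_j$, and the thresholds of coordinates $1,\dots,j-1$. By Eq. (2), $W_1,\dots,W_{j-1}$ are now functions of $y_{<j}=Y^{c_j}_{<j}$ alone. Let $a=a_{j,c_j}$ and

$$h(y_{<j})=t(W_1,\dots,W_{j-1})\prod_{s\ne c_j}\mathbf 1[Y^s_j=a_{j,s}].$$

The gain of $(j,a,h)$ is the conditional expectation of $\mu_j\,t(W_1,\dots,W_{j-1})$ given the fixed data. Its mean is therefore $\mathbb E[W_j\,t(W_1,\dots,W_{j-1})]$. Everything computed from the other slots is stored as a constant, which gives the claim about evaluating $h$. $\square$

## Appendix B: Proof of Correctness of PGS

Each subroutine call, and the estimation in line 10, is allowed failure probability $\delta'=\delta/(2(R+4)K)$. Let $\ell=2^d$, so that $(96N)^2\le\ell\le2(96N)^2$.

If $u$ is uniform in $G$, then $Wu$ is uniform. If $u$ is uniform in $H_{\mathbf B}$, then $Wu$ is the noisy parity on $\mathbf B$ with bias $\mathbb E\chi_{\mathbf B}(W)$. This gives the following.

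**Observation 1.** *Every design has $\mathrm{ideal}(G)\le1/3$. Every good design has $\mathrm{ideal}(H_{\mathbf B})\ge2/3$.*

For fixed $V\in H_{\mathbf B}^d$, the vectors $W^iv^{\sigma^i}$ are independent and identically distributed, and masking does not change $\chi_{\mathbf B}$. This gives our only use of robustness.

**Observation 2.** *If $\mathcal T$ is robust, every good design has $\mathrm{real}(H_{\mathbf B})\ge2/3$.*

The next lemma is the masking argument of [3], in the form we need.

**Lemma 6.** *Let $H$ be a subgroup of $G$ and let $F:G^d\times G\to\{0,1\}$. Put*

$$\varphi(w)=\mathbb E\big[F(V,wv^\sigma)-F(V,wu)\big],$$

*where $V\in H^d$, $\sigma\in\{0,1\}^d$ and $u\in H$ are independent and uniform. Then the average of $|\varphi|$ over $G$ is at most $2^{-d/2}$.*

*Proof.* Use the inner product of the uniform distribution on $G$. Define $\Pi_Vg(w)=\mathbb E_\sigma\, g(wv^\sigma)$ and $\Pi_Hg(w)=\mathbb E_u\, g(wu)$. The first is the orthogonal projection onto the characters that equal 1 at every $v_l$. The second is the orthogonal projection onto the characters that equal 1 on $H$.

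A character that equals 1 on $H$ is kept by both. Any other character is removed by $\Pi_H$, and is kept by $\Pi_V$ with probability $2^{-d}$. By Parseval's identity, every fixed $g$ satisfies

$$\mathbb E_V\|(\Pi_V-\Pi_H)g\|^2\le2^{-d}\|g\|^2.$$

Take $g=\operatorname{sign}\varphi$. By self-adjointness and the Cauchy–Schwarz inequality,

$$\langle g,\varphi\rangle=\mathbb E_V\big\langle(\Pi_V-\Pi_H)g,\ F(V,\cdot)\big\rangle\le\mathbb E_V\|(\Pi_V-\Pi_H)g\|\le2^{-d/2}.\qquad\square$$

**Lemma 7.** *Given $M$, $D$, $H$ and examples, one can draw a random probe whose expected gain is at least $4\varepsilon$ whenever $|\mathrm{real}(H)-\mathrm{ideal}(H)|\ge1/12$. Given the outputs of $M$ on an input, the probe is evaluated on that input with $4\ell$ calls to $\mathcal T$ and polynomial additional work.*

*Proof.* We first isolate one input of the test. Let $p_i$ be the alarm probability when inputs $1,\dots,i$ are masked as in $\mathrm{real}(H)$ and the rest as in $\mathrm{ideal}(H)$. Then $p_0=\mathrm{ideal}(H)$ and $p_N=\mathrm{real}(H)$.

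Draw a *context* $\kappa$ consisting of a uniform position $i\in[N]$, the encodings at all other positions, the strings $\sigma$ before position $i$, the masks $u$ after it, and the coins of $\mathcal T$. Let $F_\kappa(V,w)$ be the output of the test in this context with $w$ as its $i$-th input. Let $\varphi_\kappa$ be the corresponding function of Lemma 6. For an independent encoding $W$, the mean of $\varphi_\kappa(W)$ given $i$ is $p_i-p_{i-1}$. The hypothesis therefore gives

$$\mathbb E|\varphi_\kappa(W)|\ge\frac1{12N}. \tag{4}$$

We next build a distinguisher $\mathcal C:\{\pm1\}^n\to\{0,1\}$. Draw a context $\kappa$, a uniform sign $b$, a uniform $\lambda\in\{1/\ell,2/\ell,\dots,1\}$, and $\ell$ independent triples $(V,\sigma,u)$ as in Lemma 6. On input $z$, let $\hat\varphi$ be the average over the triples of

$$F_\kappa\big(V,(b,z)v^\sigma\big)-F_\kappa\big(V,(b,z)u\big),$$

and output 1 if $|\hat\varphi|\ge\lambda$. Over the choice of $\lambda$ this happens with probability $|\hat\varphi|$. Given $\kappa$, $b$ and $z$, the variable $\hat\varphi$ has mean $\varphi_\kappa(b,z)$ and variance at most $1/\ell$.

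- Let $z=(W_1,\dots,W_n)$. The event $b=W_0$ has probability $1/2$ and is independent of $(\kappa,W)$. By Jensen's inequality and Eq. (4), $\mathcal C$ outputs 1 with probability at least $1/(24N)$.
- Let $z$ be uniform. By Lemma 6, $\mathcal C$ outputs 1 with probability at most $2^{-d/2}+\ell^{-1/2}\le1/(48N)$.

Finally we isolate one coordinate. Draw $j\in[n]$ and $\xi\in\{\pm1\}^n$ uniformly, and put

$$t(z_{<j})=\mathcal C(z_{<j},+1,\xi_{>j})-\mathcal C(z_{<j},-1,\xi_{>j}).$$

With $Z=(W_1,\dots,W_n)$, for each fixed $j$ we have

$$\mathbb E\,\mathcal C(Z_{\le j},\xi_{>j})-\mathbb E\,\mathcal C(Z_{<j},\xi_{\ge j})=\tfrac12\,\mathbb E[Z_j\,t(Z_{<j})].$$

Summed over $j$, the left sides telescope to at least $1/(48N)$. For random $j$ we thus have $\mathbb E[Z_j\,t(Z_{<j})]\ge1/(24Nn)=4\varepsilon$. Once $j$, $\xi$ and the choices in $\mathcal C$ are fixed, $t$ is a deterministic function that makes $4\ell$ calls to $\mathcal T$. Theorem 1(b) converts it into the required probe. $\square$

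To *apply* a probe $(j,a,h)$, replace $m_j(\cdot\mid y_{<j})$ by the Euclidean projection of $m_j(\cdot\mid y_{<j})+\varepsilon h(y_{<j})e_a$ onto the probability simplex.

REPAIR draws $\lceil\varepsilon^{-1}\ln(2/\delta')\rceil$ probes from Lemma 7. It estimates their gains on fresh examples, all with error below $\varepsilon$ except with probability $\delta'/2$. If some estimate is at least $2\varepsilon$, it applies one such probe. Gains are at most 1, so a random probe of expected gain at least $4\varepsilon$ has gain at least $3\varepsilon$ with probability at least $\varepsilon$. Hence, except with probability $\delta'$:

- **(R1)** any probe that is applied has gain at least $\varepsilon$;
- **(R2)** a probe is applied if $|\mathrm{real}(H)-\mathrm{ideal}(H)|\ge1/12$.

**Lemma 8.** *For a fixed feature distribution, at most $R$ probes of gain at least $\varepsilon$ can be applied in succession to the initial imputer. An imputer obtained from at most $R$ probes of Lemma 7 can be evaluated in time $T\cdot\mathrm{poly}(n,N,k,q)$.*

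*Proof.* Let

$$\Phi(M)=\sum_{j=1}^n\mathbb E\,\|e_{Y_j}-m_j(\cdot\mid Y_{<j})\|^2.$$

This is nonnegative, initially at most $n$, and independent of the target. Projection onto the simplex does not increase the distance to $e_{Y_j}$. Expanding the square shows that a probe of gain $g\ge\varepsilon$ lowers $\Phi$ by at least $2\varepsilon g-\varepsilon^2\ge\varepsilon^2$. This proves the first claim.

To evaluate $M$ on an input $y$, replay the updates in order while keeping all $n$ current probability vectors. By Theorem 1(b), each probe needs only $y$ and the vectors current when it was applied. There is thus no recursion, and at most $4\ell R$ calls to $\mathcal T$ are made.

The arithmetic is exact with polynomially many bits. A projection divides only by an integer of size at most $q$, so all values have common denominator $96Nnq(q!)^R$. The thresholds in Definition 4 can be drawn from the midpoints of this grid without changing any distribution. $\square$

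For decoding we use the Goldreich–Levin theorem [24, 25]. Given query access to $F:\{\pm1\}^b\to\{0,1\}$ and $\tau,\eta>0$, one can output in time $\mathrm{poly}(b,1/\tau,\log(1/\eta))$ a list that, with probability at least $1-\eta$, contains every character $\psi$ with $|\langle F,\psi\rangle|\ge\tau$.

DECODE sets $\tau=1/(12\ell)$ and $\eta=\delta'/2$, and runs this algorithm on $F_\omega$ for $\lceil\tau^{-1}\ln(2/\delta')\rceil$ independent draws of $\omega$. Each listed character of $G^d$ has the form $\prod_l\psi_l(v_l)$. DECODE outputs every $\mathbf A$ of size at most $k$ for which $\chi_{\mathbf A}$ occurs as some $\psi_l$.

**Lemma 9.** *If $|\mathbf A|\le k$ and $\mathrm{real}(H_{\mathbf A})-\mathrm{real}(G)\ge1/6$, then DECODE outputs $\mathbf A$ with probability at least $1-\delta'$.*

*Proof.* The uniform distribution on $H_{\mathbf A}^d$ has density $\prod_l(1+\chi_{\mathbf A}(v_l))$ relative to that on $G^d$. For $I\subseteq[d]$ let $\psi_I(V)=\prod_{l\in I}\chi_{\mathbf A}(v_l)$. Expanding the density gives

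$$\mathrm{real}(H_{\mathbf A})-\mathrm{real}(G)=\sum_{I\ne\varnothing}\mathbb E_\omega\langle F_\omega,\psi_I\rangle.$$

Some term is at least $1/(6\ell)=2\tau$. For that $I$, we have $\langle F_\omega,\psi_I\rangle\ge\tau$ with probability at least $\tau$ over $\omega$. Some draw of $\omega$ has this property except with probability $\delta'/2$, and then $\psi_I$ is listed except with probability $\delta'/2$. $\square$

**Lemma 10.** *If $\mathbf B\in\mathcal L$, the shrinking phase returns $\mathbf B$ with probability at least $1-\delta'$, using $\mathrm{poly}(q^{k+1},1/\gamma,\log(|\mathcal L|/\delta'))$ examples.*

*Proof.* Estimate $\rho(\mathbf S)$ by its value under the empirical table of $(X,Y_{\mathbf S})$ on fresh examples. The loss lies in $[0,2]$, so the error is at most the $\ell_1$ distance between the empirical and true tables. By Hoeffding's inequality, the stated number of examples makes all errors smaller than $\gamma/4$ with probability at least $1-\delta'$.

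Since $\mathbf B$ has the smallest possible risk, it survives line 11. Suppose that $\mathbf S$ has smaller rank. The largest index $j$ at which the two sets differ belongs to $\mathbf B$, so $\mathbf S\subseteq\mathbf B_j$. Then $\rho(\mathbf S)\ge\rho(\mathbf B)+\gamma$. The estimate for $\mathbf S$ exceeds that for $\mathbf B$ by more than $\gamma/2$, and $\mathbf S$ is deleted. $\square$

*Proof of Theorem 2.* Line 3 is executed at most $R+1$ times, each time with fresh designs. If $\mathbf B\neq\varnothing$, Theorem 1(a) shows that, except with probability $\delta/2$, every batch contains a design that is good for the imputer current when the batch is drawn. There are at most $(R+4)K$ subroutine calls and estimation steps, so all succeed except with probability $\delta/2$. Assume these events.

By (R1) and Lemma 8, the algorithm does not give up. If $\mathbf B=\varnothing$, it is in $\mathcal L$ by line 8. Otherwise let $D$ be a good design in the last batch. The imputer does not change during that pass, so $D$ is still good. Moreover, (R2) and Observation 1 give

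$$\mathrm{real}(G)<\tfrac13+\tfrac1{12}=\tfrac5{12}. \tag{5}$$

By Observation 2, $\mathrm{real}(H_{\mathbf B})\ge2/3$. Lemma 9 gives $\mathbf B\in\mathcal L$, and Lemma 10 shows that $\mathbf B$ is returned.

For the cost, $K$, $R$, $\ell$, $1/\varepsilon$ and $1/\tau$ are polynomial in the stated parameters, and $k$, $q^{k+1}$ and $1/\gamma$ are at most $1/\theta$. By Lemma 8, the whole run consists of polynomially many examples, arithmetic steps and calls to $\mathcal T$. $\square$

*Proof of Theorem 3.* Apply the same accounting to the $i$-th target with $\delta/(2i^2)$ in place of $\delta$, conditionally on the past. The bound $(R+4)K$ also covers line 6 of Algorithm 2. The failure probabilities sum to less than $\delta$, so assume that no failure occurs. By (R1) and Lemma 8, the imputer is updated at most $R$ times over the entire sequence.

Suppose that an answer is wrong. By Lemma 10, $\mathbf B\notin\mathcal L$, and in particular $\mathbf B\ne\varnothing$. Let $D$ be a good design in the last batch. Eq. (5) holds for $D$, since its proof did not use robustness. By Lemma 9,

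$$\mathrm{real}(H_{\mathbf B})<\tfrac5{12}+\tfrac16=\tfrac7{12},$$

while $\mathrm{ideal}(H_{\mathbf B})\ge2/3$ by Observation 1. By (R2), line 6 of Algorithm 2 makes an update, either at $D$ or at an earlier design. Every wrong answer therefore causes an update, and there are at most $R$ wrong answers. The time bound follows as in Theorem 2. $\square$
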